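# Joint estimation of extreme quantiles by the efficient Robbins–Monro procedure: when does correlation help?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The efficient multivariate Robbins–Monro procedure uses the prior correlation between several quantiles to estimate them jointly from binary responses. We ask how much of this correlation it uses when the levels tend to zero. For a fixed dimension and prior covariance, marginals with Gaussian-type tails, and levels of order $\varepsilon^{\kappa_j}$, we find the limits of its covariance recursion and of its unscaled error over horizons polynomial in $1/\varepsilon$. The recursion converges to the solution of a Skorokhod problem, whose regulator acts as a ridge penalty on the regression between the quantiles. With equal exponents, the limiting error is that of separate estimation. With distinct exponents and a correct normal prior, its second moments are no larger than under separate estimation if all partial correlations are nonnegative. Without that condition they can be larger by an arbitrary factor, already in dimension three. For distinct exponents, a triangular modification recovers the unpenalised regression.

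**KEYWORDS** Binary response; extreme quantile; partial correlation; Robbins–Monro procedure; Skorokhod problem

## 1. Introduction

Let $M_1,\ldots,M_p$ be continuous distribution functions with unique quantiles $\theta_j=M_j^{-1}(\alpha_j)$. In run $n$ of a sequential experiment one chooses stimuli $\mathbf x_n=(x_{1n},\ldots,x_{pn})^\top$ and observes conditionally independent binary responses $y_{jn}$ with means $M_j(x_{jn})$. The stimuli, which also serve as estimates of $\boldsymbol\theta$, are updated by

$$\mathbf x_{n+1}=\mathbf x_n-A_n(\mathbf y_n-\mathbf b_n),\tag{1}$$

with coefficients fixed in advance. The case $p=1$, $b_n=\alpha$ is the method of Robbins and Monro (1951).

That method has long been known to behave badly at levels near zero or one (Wetherill, 1963). One large step can leave it stranded, as Toulis, Horel, and Airoldi (2021) make precise. Joseph (2004) obtained much better numerical results by choosing both coefficients to minimise a prior mean square error under a normal approximation. His procedure is part of the three-phase design of Wu and Tian (2014), and Wang, Tian, and Wu (2015) gave a skewed version. Broniatowski and Miranda (2020) approach very small levels by splitting instead.

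Xiong and Xu (2018) extended Joseph's construction to general $p$. Their aim was to exploit the correlation between the quantiles, particularly extreme ones, and their simulations at levels between 0.1 and 0.9 show gains over separate estimation. Their theorems concern convergence at fixed levels. We know of no analysis of the joint procedure as the levels tend to zero, and of no theorem comparing it with separate estimation.

In this paper we ask what becomes of the correlation in that limit. For Gaussian-type tails and levels of order $\varepsilon^{\kappa_j}$, we determine the limiting error in every fixed dimension and for every positive definite prior covariance. The answer turns on one feature of the procedure: its covariance recursion credits an experiment with information long before that experiment produces a positive response. The procedure then treats the corresponding quantile as partly known and discounts what the other experiments say about it.

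Section 2 states the limit theorems and introduces a modified procedure. Section 3 uses the limits to compare joint and separate estimation. The proofs are in the appendices.

## 2. Main results

We first recall the procedure of Xiong and Xu (2018), denoted by eMRM. Rescale the stimuli so that its working slopes $\beta_j$, which we hold fixed, equal one. Put $\mathbf z_n=\mathbf x_n-\boldsymbol\theta$ and $q_j=-\Phi^{-1}(\alpha_j)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density.

The working model takes $\mathbf z_n\sim N(\mathbf 0,\Sigma_n)$ and $\mathrm E(y_{jn}\mid\mathbf z_n)=\Phi(z_{jn}-q_j)$. Let $V_n$ be the covariance matrix of $\mathbf y_n$ in that model, and let $s_{jn}$ be the $j$th diagonal entry of $\Sigma_n$. Define

$$r_{jn}=\frac{q_j}{(1+s_{jn})^{1/2}},\qquad b_{jn}=\Phi(-r_{jn}),\qquad h_{jn}=\frac{\phi(r_{jn})}{b_{jn}(1+s_{jn})^{1/2}}.\tag{2}$$

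With $D_n=\operatorname{diag}(h_{jn}b_{jn})$, the procedure is (1) with

$$A_n=\Sigma_nD_nV_n^{-1},\qquad \Sigma_{n+1}=\Sigma_n-\Sigma_nD_nV_n^{-1}D_n\Sigma_n.\tag{3}$$

Throughout, $p$ and the positive definite matrix $\Sigma_1=(\sigma_{jk})$ are fixed, and $\Omega=\Sigma_1^{-1}$. We let $\varepsilon\to0$, put $L=\{2\log(1/\varepsilon)\}^{1/2}$, and assume that for fixed exponents $\kappa_j>0$,

$$\alpha_j=\varepsilon^{\kappa_j}e^{o(L)},\qquad M_j(\theta_j+z)=\alpha_j\exp\{q_jz+o(L)\}\quad\text{for each fixed }z.\tag{4}$$

The first condition allows any constant multiple of $\varepsilon^{\kappa_j}$. The second is what we mean by a Gaussian-type tail. It holds when the working probit curve is exact, and more generally when $(\log M_j)'(x)\sim|x|$ as $x\to-\infty$. It excludes logistic and $t$ tails. A level tending to one is covered by replacing $(x_j,y_j)$ with $(-x_j,1-y_j)$.

For $\boldsymbol\lambda\in[0,\infty]^p$, write $\Lambda=\operatorname{diag}(\lambda_j)$ and $S(\boldsymbol\lambda)=(\Omega+\Lambda)^{-1}$, extended to infinite entries by continuity. Let $n(t)=\lceil\varepsilon^{-t}\rceil$ and $x^\pm=\max(\pm x,0)$.

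**Theorem 2.1:** *There is a unique continuous, coordinatewise nondecreasing path $\boldsymbol\lambda:[0,\infty)\to[0,\infty]^p$ with $\boldsymbol\lambda(0)=\mathbf 0$ such that, for each $j$,*

$$S_{jj}\{\boldsymbol\lambda(t)\}\le(\kappa_j/t-1)^+\qquad(t>0),\tag{5}$$

*and $\lambda_j$ is constant on every interval on which (5) is strict. The value $\lambda_j(t)$ is finite exactly when $t<\kappa_j$. Under (4), $\Sigma_{n(t)}\to S\{\boldsymbol\lambda(t)\}$ uniformly for bounded $t$.*

This is a Skorokhod problem in an orthant (compare Harrison & Reiman, 1981), with moving barriers and state-dependent reflection matrix $(S_{jk}^2)$. The barrier is the curve on which $nb_{jn}$ is about one. The true response probability is far smaller than $b_{jn}$ there. Indeed, the proof of the next theorem shows that for $t<\kappa_j$, with probability tending to one, experiment $j$ gives no positive response in its first $n(t)$ runs.

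Next we describe the actual error. Let $t_1<\cdots<t_m$ be the distinct exponents, with $t_0=0$ and $t_{m+1}=\infty$. Put $J_i=\{j:\kappa_j=t_i\}$ and $K_i=\{j:\kappa_j>t_i\}$. We say that $n(t)$ lies on *plateau* $i$ if $t_i<t<t_{i+1}$, and that

$$n_i(\tau)=\left\lceil\varepsilon^{-t_i}\exp(\tau L\sqrt{t_i})\right\rceil,\qquad\tau\in\mathbb R,$$

lies in *window* $i$. Define

$$\Gamma_i=-\{\Omega_{K_iK_i}+\Lambda_{K_i}(t_i)\}^{-1}\Omega_{K_iJ_i},\tag{6}$$

$$\psi_\tau(x)=\begin{cases}x,&\tau<-|x|,\\-(|x|-\tau^+)^+,&\tau\ge-|x|.\end{cases}\tag{7}$$

The function $\psi_\tau$ acts on vectors coordinatewise. Given $\boldsymbol\xi\in\mathbb R^p$, put $\boldsymbol\xi^{(0)}=\boldsymbol\xi$. For $i\ge1$, let $\boldsymbol\xi^{(i)}$ vanish outside $K_i$ and satisfy

$$\boldsymbol\xi^{(i)}_{K_i}=\boldsymbol\xi^{(i-1)}_{K_i}-\Gamma_i\boldsymbol\xi^{(i-1)}_{J_i}.\tag{8}$$

**Theorem 2.2:** *Assume (4), and start eMRM with a fixed error $\mathbf z_1=\boldsymbol\xi$. The following limits hold in probability.*

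*(i) If $t_i<t<t_{i+1}$, then $\mathbf z_{n(t)}\to\boldsymbol\xi^{(i)}$.*

*(ii) If $\tau\ne-\xi_j^{(i-1)}$ for all $j\in J_i$, then $\mathbf z_{n_i(\tau)}$ converges to the vector equal to*

$$\mathbf 0\ \text{ outside }K_{i-1},\qquad\psi_\tau(\boldsymbol\xi^{(i-1)}_{J_i})\ \text{ on }J_i,\qquad\boldsymbol\xi^{(i)}_{K_i}+\Gamma_i\psi_\tau(\boldsymbol\xi^{(i-1)}_{J_i})\ \text{ on }K_i.$$

Thus the quantiles are found in groups, starting with the least extreme. Within its window, an overestimate is first reflected into an underestimate of the same size. The error then decays linearly in $\tau$.

Coordinates in the same group do not interact in the limit, while later groups are corrected through $\Gamma_i$. Without $\Lambda$, formula (6) would give the coefficients of $\boldsymbol\theta_{J_i}$ in the prior regression of $\boldsymbol\theta_{K_i}$ on the other quantiles. The regulator of Theorem 2.1 therefore enters as a ridge penalty.

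The penalty can be removed without leaving the class (1). Suppose that $\kappa_1<\cdots<\kappa_p$, and write $\Sigma_1=T\operatorname{diag}(\upsilon_j)T^\top$ with $T$ unit lower triangular. Let $(a^\circ_{jn},b^\circ_{jn})$ be Joseph's coefficients, that is, (2)–(3) in dimension one with level $\alpha_j$ and initial variance $\upsilon_j$. Define the triangular procedure tMRM by

$$A_n=T\operatorname{diag}(a^\circ_{jn}),\qquad b_{jn}=b^\circ_{jn}.$$

**Theorem 2.3:** *Assume (4) and $\kappa_1<\cdots<\kappa_p$. Start tMRM with $\mathbf z_1=\boldsymbol\xi$, and put $\mathbf e=T^{-1}\boldsymbol\xi$. On plateau $i$, its error converges in probability to*

$$T(0,\ldots,0,e_{i+1},\ldots,e_p)^\top.$$

*At $n_i(\tau)$ with $\tau\ne-e_i$, the same holds with the $i$th zero replaced by $\psi_\tau(e_i)$.*

## 3. Comparisons

### 3.1. Set up

We compare eMRM and tMRM with separate estimation, denoted by eRM, which is (3) started from the diagonal of $\Sigma_1$. Theorem 2.2 covers eRM, with every $\Gamma_i$ equal to zero.

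In this section (4) holds and the prior is correct, so that $\mathbf z_1=\boldsymbol\xi\sim N(\mathbf 0,\Sigma_1)$. Theorems 2.2 and 2.3 apply conditionally on $\boldsymbol\xi$, and for each $\tau$ the excluded starting points have probability zero. We call the second moment of the limit of $z_{jn}$ the asymptotic mean square error (AMSE) of coordinate $j$. By Fatou's lemma it is a lower bound for $\liminf\mathrm E z_{jn}^2$. We do not claim convergence of moments.

### 3.2. Comparison with equal exponents

The following is the case $m=1$ of Theorems 2.1 and 2.2.

**Corollary 3.1:** *If all exponents are equal, eMRM and eRM have the same limiting error on both plateaus and throughout the window. At $n_1(\tau)$, the AMSE of coordinate $j$ is $\mathrm E\{(|\xi_j|-\tau^+)^+\}^2$. In particular, at $n=n_1(0)$ we have $\Sigma_n\to0$, although $z_{jn}\to-|\xi_j|$ in probability.*

When all levels are of the same order, no fixed nonsingular correlation structure therefore gives a gain in the limit.

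### 3.3. Comparison with distinct exponents

**Theorem 3.2:** *Suppose that the exponents are distinct.*

*(i) Let $p=2$, with equal prior variances $\sigma^2$, correlation $\rho$, and $\kappa_1<\kappa_2$. Then*

$$\Gamma_1=w\rho,\qquad w=\min\left\{1,\frac{\kappa_2/\kappa_1-1}{\sigma^2(1-\rho^2)}\right\}.$$

*On plateau 1, the AMSE of the second coordinate of eMRM is $\sigma^2\{1-\rho^2w(2-w)\}$.*

*(ii) Suppose that all partial correlations of $\Sigma_1$ can be made nonnegative by changing the signs of coordinates, as is always possible for $p=2$. Then each AMSE of eMRM is at most that of eRM, on every plateau and in every window.*

*(iii) Suppose that some correlation and the corresponding partial correlation have opposite signs, that is, $\sigma_{jk}\Omega_{jk}>0$ for some $j\ne k$. Then for suitable distinct exponents, the AMSE of coordinate $k$ on plateau 1 is strictly larger for eMRM than for eRM.*

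*(iv) Let $p=3$ and fix any $\kappa_1<\kappa_2<\kappa_3$. On plateau 1, the ratio of the third AMSE of eMRM to that of eRM is unbounded over $\Sigma_1$. If the exponents may also vary, the ratio of the summed AMSEs is unbounded, even with unit prior variances.*

*(v) For every $\Sigma_1$, each AMSE of tMRM is at most that of eRM on every plateau and in every window, and at most that of eMRM on every plateau.*

Partial correlations here are conditional on all remaining coordinates. The priors in (ii) are, up to signs, those whose precision matrix is an M-matrix (Karlin & Rinott, 1983).

In (iii) and (iv), the affected coordinate of eRM has not yet moved in the limit. For that quantile, eMRM is thus worse than running no experiment, even when the probit model and the prior are both exact. Table 1 evaluates the unit-variance example used to prove (iv).

**Table 1.** AMSEs of coordinates 2 and 3 on plateau 1. Here $\rho$ is the prior correlation of coordinates 1 and 2.

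| $\rho$ | eMRM | eRM | tMRM |
|---|---|---|---|
| 0.9 | 0.393, 1.481 | 1, 1 | 0.190, 0.975 |
| 0.99 | 0.265, 7.123 | 1, 1 | 0.020, 0.998 |
| 0.999 | 0.251, 63.375 | 1, 1 | 0.002, 1.000 |

These results have two limitations. First, $L$ grows very slowly, so the limits should not be read as numerical approximations at a level such as 0.1. They do not contradict the gains simulated by Xiong and Xu (2018). Second, the theorems describe the unscaled error. They do not compare rates once a coordinate has limit zero, and they say nothing about tMRM at fixed levels.

## References

Broniatowski, M., & Miranda, E. (2020). A sequential design for extreme quantiles estimation under binary sampling. arXiv:2004.01563.

Harrison, J. M., & Reiman, M. I. (1981). Reflected Brownian motion on an orthant. *Annals of Probability*, *9*, 302–308.

Joseph, V. R. (2004). Efficient Robbins–Monro procedure for binary data. *Biometrika*, *91*, 461–470.

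Karlin, S., & Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, *52/53*, 419–438.

Mielke, A., & Theil, F. (2004). On rate-independent hysteresis models. *Nonlinear Differential Equations and Applications*, *11*, 151–189.

Robbins, H., & Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics*, *22*, 400–407.

Toulis, P., Horel, T., & Airoldi, E. M. (2021). The proximal Robbins–Monro method. *Journal of the Royal Statistical Society, Series B*, *83*, 188–212.

Wang, D., Tian, Y., & Wu, C. F. J. (2015). A skewed version of the Robbins–Monro–Joseph procedure for binary response. *Statistica Sinica*, *25*, 1679–1689.

Wetherill, G. B. (1963). Sequential estimation of quantal response curves. *Journal of the Royal Statistical Society, Series B*, *25*, 1–48.

Wu, C. F. J., & Tian, Y. (2014). Three-phase optimal design of sensitivity experiments. *Journal of Statistical Planning and Inference*, *149*, 1–15.

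Xiong, C., & Xu, J. (2018). Efficient Robbins–Monro procedure for multivariate binary data. *Statistical Theory and Related Fields*, *2*, 172–180.

## Appendices

Fix any $t^*>t_m$, and consider runs up to $n^*=n(t^*)$, with $\varepsilon$ small. Positive constants $c,C$ may change from line to line but do not depend on $\varepsilon$ or $n$. Powers of $L$ are absorbed into bounds of the form $\varepsilon^c$.

### Appendix 1. Proof of Theorem 2.1

Put $\delta_j=1/(1+\lambda_j)$, $\Delta=\operatorname{diag}(\delta_j)$ and $N=I+\Delta(\Omega-I)$, so that $S=N^{-1}\Delta$. Each principal minor of $N$ is a convex combination of 1 and principal minors of $\Omega$. Hence $N$ and its principal submatrices have inverses that are smooth in $\boldsymbol\delta\in[0,1]^p$.

Taking a Schur complement gives, for finite $\lambda_j$,

$$1/\sigma_{jj}\le1/S_{jj}-\lambda_j\le\Omega_{jj}.\tag{A1}$$

Thus $(N^{-1})_{jj}$ is bounded away from zero and equals $1+O(\delta_j)$. Since $\partial S_{jj}/\partial\delta_k=\{(N^{-1})_{jk}\}^2$, viewing $S$ as a function of $\boldsymbol\delta$ gives

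$$S_{jj}(\boldsymbol\delta)-S_{jj}(\boldsymbol\delta')\ge c(\delta_j-\delta_j')\quad\text{whenever }\boldsymbol\delta\ge\boldsymbol\delta'\text{ coordinatewise}.\tag{A2}$$

For the procedure itself, define

$$\lambda_{jn}=\sum_{l<n}h_{jl}^2b_{jl},\qquad\delta_{jn}=\frac1{1+\lambda_{jn}},\qquad a_{jn}=h_{jn}\delta_{j,n+1}.$$

Let $\Lambda_n,\Delta_n,N_n$ be the corresponding matrices, and put $B_n=\operatorname{diag}(b_{jn})$ and $H_n=\operatorname{diag}(h_{jn})$. Both $s_{jn}$ and $b_{jn}$ decrease in $n$. By (4) and Mills' ratio,

$$q_j=L\sqrt{\kappa_j}+o(1),\qquad h_{jn}\sim\frac{q_j}{1+s_{jn}}\asymp L,\qquad\log b_{jn}=-\frac{\kappa_jL^2}{2(1+s_{jn})}+o(L),\tag{A3}$$

uniformly in $n$. In particular $\alpha_j\le b_{jn}\le\varepsilon^c$, and each increment of $\lambda_{jn}$ is at most $\varepsilon^c$.

**Lemma A.1:** *Uniformly in $n\le n^*$,*

*(i) $nb_{jn}s_{jn}\le CL^{-2}$;*

*(ii) $\Sigma_n=\{N_n^{-1}+O(\varepsilon^c)\}\Delta_n$;*

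*(iii) $a_{jn}b_{jn}\le C/(nL)$, and $\{N_{n+1}A_n-\operatorname{diag}(a_{jn})\}B_n=O(\varepsilon^c/n)$.*

*Proof.* We omit the index $n$ where possible. If $\Sigma_n$ is positive definite, so is the working covariance matrix of $(\mathbf z_n,\mathbf y_n)$, because the responses are conditionally independent and nondegenerate. Its Schur complements $\Sigma_{n+1}$ and $W=V-D\Sigma_nD$ are then positive definite. As in the information form of the Kalman filter,

$$\Sigma_{n+1}^{-1}=\Sigma_n^{-1}+DW^{-1}D,\qquad A_n=\Sigma_{n+1}DW^{-1}.\tag{A4}$$

For any vector $\mathbf u$ we have $\mathbf u^\top V^{-1}\mathbf u\ge u_j^2/V_{jj}\ge u_j^2/b_j$. So (3) gives $s_{j,n+1}\le s_j-s_j^2h_j^2b_j$, whence

$$1/s_{jn}\ge1/\sigma_{jj}+\lambda_{jn}\ge cL^2nb_{jn}.$$

This proves (i).

Next we bound $F=W-B$. Its entries are $\pi_{jk}1\{j\ne k\}+O(L^2b_jb_k)$. Here $\pi_{jk}=\mathrm P(X_j>r_j,X_k>r_k)$ for a standard normal pair with correlation $\rho_{jk}=(\Sigma_n)_{jk}\{(1+s_j)(1+s_k)\}^{-1/2}$. The normal tail bound for $r_jX_j+r_kX_k$ gives

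$$\pi_{jk}\le\exp\left\{-\frac{r_j^2+r_k^2}{2(1+|\rho_{jk}|)}\right\}.$$

We have $r_j\asymp r_k\asymp L$. Also $\rho_{jk}^2\le s_j/(1+s_j)$, which is bounded away from one, and likewise with $k$ in place of $j$. It follows that $|F_{jk}|\le\varepsilon^c(b_jb_k)^{1/2}$ always. It also follows that $|F_{jk}|\le\varepsilon^c\min(b_j,b_k)$ if $\min(s_j,s_k)\le s_0$, for a sufficiently small constant $s_0$.

Put $\nu_j=\min\{1,(nb_j)^{1/2}\}$. If $s_j,s_k>s_0$, then (i) gives $\nu_j/\nu_k=(b_j/b_k)^{1/2}$. In all cases $\nu_j/\nu_k\ge\min(1,b_j/b_k)$. Therefore $|F_{jk}|/b_k\le\varepsilon^c\nu_j/\nu_k$ for all $j,k$. A Neumann series now yields

$$BW^{-1}=(I+FB^{-1})^{-1}=I+R,\qquad|R_{jk}|\le\varepsilon^c\nu_j/\nu_k.$$

Since $b_k/\nu_k\le b_k+1/n$ and $RB=BW^{-1}B-B$ is symmetric,

$$|(RB)_{jk}|\le\varepsilon^c\{\min(b_j,b_k)+1/n\}.\tag{A5}$$

Now $DW^{-1}D=H^2B+HRBH$. Sum (A4), using (A5) and $\log n^*=O(L^2)$. Row $j$ of $\Sigma_n^{-1}-\Omega-\Lambda_n$ is then $O\{\varepsilon^c(1+\lambda_{jn})\}$. Hence $\Delta_n\Sigma_n^{-1}=N_n+O(\varepsilon^c)$, which gives (ii). In particular,

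$$s_{jn}\asymp\delta_{jn},\qquad s_{jn}/\delta_{jn}=1+O(\delta_{jn})+o(1).\tag{A6}$$

With (i), this gives $a_{jn}b_{jn}\le C/(nL)$. Finally, (A4) and (ii) give

$$N_{n+1}A_n=\{I+O(\varepsilon^c)\}\operatorname{diag}(a_{jn})(I+R).\tag{A7}$$

Multiply by $B$ on the right, and use (A5) and $a_{jn}\le CL$, to complete (iii). ∎

*Existence and convergence.* Let $g_j(t)=\min\{(\kappa_j/t-1)^+,\sigma_{jj}+1\}$, with $g_j(0)=\sigma_{jj}+1$. This Lipschitz function may replace the barrier in (5), because $S_{jj}\le\sigma_{jj}$. Fix $\eta>0$ and write $n=\varepsilon^{-t}$. By (A3),

$$\log(nb_{jn})=\tfrac12L^2\{t-\kappa_j/(1+s_{jn})\}+o(L).$$

If $s_{jn}\ge g_j(t)+\eta$, then $nb_{jn}\ge\varepsilon^{-c}$, contrary to Lemma A.1(i). So $s_{jn}\le g_j(t)+o(1)$ uniformly. If $s_{jn}<g_j(t)-\eta$, then $nb_{jn}\le\varepsilon^c$. All runs of this second kind together add only $o(1)$ to $\lambda_{jn}$.

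For $t<t'$, apply (A2) and Lemma A.1(ii) between the first and last runs in $[n(t),n(t')]$ that are not of the second kind, if there are any. This gives

$$c\{\delta_{j,n(t)}-\delta_{j,n(t')}\}\le g_j(t)-g_j(t')+\eta+o(1),$$

where $c$ does not depend on $\eta$. By Helly's theorem, every sequence $\varepsilon\to0$ has a subsequence along which the monotone functions $\delta_{j,n(t)}$ converge. Their limits are Lipschitz by the last display, so the convergence is uniform. The preceding paragraph shows that the limit satisfies (5) and is constant in coordinate $j$ where (5) is strict. It remains to prove uniqueness.

*Uniqueness.* For any solution, (A2) applied between the first and last times of equality in (5) within a given interval shows that $\delta_j$ is Lipschitz. By (5), $\delta_j(t)=0$ for $t\ge\kappa_j$. It cannot first vanish earlier, since (5) would be strict near that time.

Suppose that two solutions agree at $t_i$. On a compact subinterval of $[t_i,t_{i+1})$, only the coordinates in $K=K_i$ are finite. Denote them by $\boldsymbol\lambda$ and $\tilde{\boldsymbol\lambda}$; both paths are Lipschitz there. The vector $\mathbf f=(S_{jj})_{j\in K}$ is the gradient of $\log\det(\Omega_{KK}+\Lambda_K)$. Its Jacobian $-(S_{jk}^2)_{j,k\in K}$ is symmetric, and is negative definite by the Schur product theorem.

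Following the uniqueness argument of Mielke and Theil (2004), put

$$\chi=\langle\mathbf f(\tilde{\boldsymbol\lambda})-\mathbf f(\boldsymbol\lambda),\boldsymbol\lambda-\tilde{\boldsymbol\lambda}\rangle\ge c\|\boldsymbol\lambda-\tilde{\boldsymbol\lambda}\|^2.$$

Taylor's formula and the symmetry of the Jacobian give, almost everywhere,

$$\chi'=2\langle\mathbf f(\tilde{\boldsymbol\lambda})-\mathbf f(\boldsymbol\lambda),\boldsymbol\lambda'-\tilde{\boldsymbol\lambda}'\rangle+O(\|\boldsymbol\lambda-\tilde{\boldsymbol\lambda}\|^2).$$

If $\lambda_j'>0$, then $f_j(\boldsymbol\lambda)=g_j\ge f_j(\tilde{\boldsymbol\lambda})$, and similarly with the solutions exchanged. The inner product is therefore nonpositive, and $\chi'\le C\chi$. Gronwall's inequality and continuity show that the solutions agree on $[t_i,t_{i+1}]$. Induction on $i$ completes the proof. ∎

### Appendix 2. Proof of Theorem 2.2

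We start with two lemmas about one coordinate $j\in J_i$, whose subscript we drop. Put

$$Q=L\sqrt{t_i},\qquad\tau_n=Q^{-1}\log(n\varepsilon^{t_i}),\qquad G_n=\sum_{l<n}a_lb_l.$$

**Lemma A.2:** *(a) We have $\max_na_nb_n\to0$ and $G_{n^*}=O(L)$. Also $G_n=\tau_n^++o(1)$, uniformly while $\tau_n$ is bounded above.*

*(b) We have $a_n=2\tau_n^-+o(1)$ and $\delta_n=O(1/L)$, uniformly while $\tau_n$ is bounded below.*

*(c) For each $\eta>0$, we have $b_n\le C\alpha$ and $a_n\le e^{-cL}$ whenever $\tau_n\ge\eta$.*

*Proof.* Once $\lambda_n\ge L^2$, (A6) gives $s_n=O(L^{-2})$, so $b_n\le C\alpha$ by (2). Since $b_n\ge\alpha$ always,

$$cL^2(n-1)\alpha\le\lambda_n\le CL^2(1+n\alpha).$$

As $n\alpha=\exp\{Q\tau_n+o(L)\}$, this proves (c) and shows that $\log(1+\lambda_n)=Q\tau_n^++o(L)$.

The first two claims in (a) follow from Lemma A.1(iii). For the third, write

$$a_lb_l=\frac{\lambda_{l+1}-\lambda_l}{h_l(1+\lambda_{l+1})}=\frac{1+o(1)}{h_l}\log\frac{1+\lambda_{l+1}}{1+\lambda_l}.$$

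The terms with $\lambda_l\le L$ sum to $O(L^{-1}\log L)$. For the others $h_l\sim Q$, and the logarithms telescope.

For (b), first let $\tau_n$ be bounded, and fix $\eta>0$. By (A3), for every $l$,

$$\log(nb_l)=Q\tau_n+\frac{Q^2s_l}{2(1+s_l)}+o(L).\tag{A8}$$

If $Qs_n\ge2\tau_n^-+\eta$, then $nb_ns_n\to\infty$, contrary to Lemma A.1(i). In particular $\delta_n=O(1/L)$.

Suppose instead that $Qs_n\le2\tau_n^--\eta$, so that $\tau_n<0$. Let $l$ be the first index with $Qs_l\le2\tau_n^--\eta/2$; then $l>1$. By (A8), $nb_l\le e^{-cL}$, so $\lambda_n-\lambda_{l-1}=o(1)$. Then $s_{l-1}/s_n\to1$ by (A6), contrary to the choice of $l$.

Thus $Qs_n=2\tau_n^-+o(1)$, and $a_n\sim Qs_n$ by (A3) and (A6). Finally, $a_n\le CL\delta_n$ and $\delta_n$ decreases, so the conclusion at $n_i(0)$ extends to all later runs. ∎

Represent the responses as $y_n=1\{U_n\le\mu(z_n)\}$, where the $U_n$ are independent uniform variables and $\mu(z)=M_j(\theta_j+z)$.

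**Lemma A.3:** *Let $|x|<Z$ be constants, let $n_0=n_i(-Z-1)$, and let $\zeta\le n^*$ be a random index. Suppose that, uniformly for $n_0\le n\le\zeta$,*

$$z_n=x+\sum_{l=n_0}^{n-1}a_l(b_l-y_l)+o_P(1).\tag{A9}$$

*Then $|z_n|=(|x|-\tau_n^+)^++o_P(1)$ uniformly on this range. Moreover, $z_n=\psi_{\tau_n}(x)+o_P(1)$ uniformly on any part of the range where $|\tau_n+x|$ is bounded away from zero.*

*Proof.* Fix a small $\eta>0$. Statements about $z_n$ are made only up to $\zeta$. We use three facts about the uniform variables.

First, $\mu(-\eta)\le e^{-cL}b_n$ by (4). So $\sum_{n<n^*}a_n1\{U_n\le\mu(-\eta)\}$ has mean $O(Le^{-cL})$. Positive responses obtained while $z_n\le-\eta$ thus contribute $o_P(1)$ in total to (A9).

Second, Lemma A.2 gives $\sum_{n_i(\eta)\le n<n^*}a_n^2b_n\to0$. By Kolmogorov's inequality, all partial sums of $a_n(b_n-1\{U_n\le b_n\})$ over this range are uniformly $o_P(1)$. Also $\mu(\eta)\ge b_n$ there. Hence, after $n_i(\eta)$, the error rises by at most $o_P(1)$ over any stretch of steps taken from points $z_n\ge\eta$.

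Third, for fixed $x'$, the first index with $U_n\le\mu(x')$ is geometric. By (4), it satisfies $\tau_n=-x'+o_P(1)$.

The first two facts give a trapping property:

$$\text{if }n'\ge n_i(-2\eta)\text{ and }|z_{n'}|\le\eta+o_P(1),\text{ then }\max_{n'\le n\le\zeta}|z_n|\le5\eta+o_P(1).\tag{A10}$$

Indeed, a step taking the error below $-\eta$ has size at most $4\eta+o_P(1)$ by Lemma A.2(b), and the first fact bounds any further descent. An excursion above $\eta$ starts with a step of size $o_P(1)$. It gains at most $G_{n_i(\eta)}+o_P(1)=\eta+o_P(1)$ before $n_i(\eta)$, and $o_P(1)$ afterwards by the second fact.

We now distinguish three cases. In each, Lemma A.2(a) gives $z_n=x+o_P(1)$ until the first positive response, as long as $\tau_n\le0$.

If $x=0$, the third fact with $x'=\eta$ shows that, with probability tending to one, no positive response occurs between $n_0$ and $n_i(-2\eta)$. Apply (A10) from that run.

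If $x<0$, take $\eta<|x|$. By the first fact, $z_n=x+G_n+o_P(1)$ up to and including the first run $n'$ with $z_{n'}>-\eta$. By Lemma A.2(a), $z_{n'}=-\eta+o_P(1)$ and $\tau_{n'}=|x|-\eta+o_P(1)$. Apply (A10) from $n'$.

If $x>0$, apply the third fact with $x'$ slightly above and slightly below $x$. The first positive response then occurs at $\tau_n=-x+o_P(1)$. By Lemma A.2(b), it moves the error to $-x+o_P(1)$. From there the argument for negative $x$ applies.

In each case the asserted approximations hold within $6\eta+o_P(1)$. Since $\eta$ is arbitrary, the lemma follows. ∎

We return to the full procedure. Choose $Z$ so that $Z-1$ exceeds the maximum norms of all the vectors $\boldsymbol\xi^{(i)}$, and of all vectors $\boldsymbol\xi^{(i)}_{K_i}+\Gamma_i\mathbf v$ with $|v_j|\le|\xi_j^{(i-1)}|$ for $j\in J_i$. Write $n_i^\pm=n_i\{\pm(Z+1)\}$. Let $\zeta$ be the first run with $\|\mathbf z_n\|_\infty>Z$, or $n^*$ if that comes first. Until the last paragraph, statements about $\mathbf z_n$ are for $n\le\zeta$.

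*Step 1: a simpler recursion.* For $j\in J_i$, (4) gives $n_i^-M_j(\theta_j+Z)\to0$. So, with probability tending to one,

$$y_{jn}=0\quad\text{for all }n<\min(\zeta,n_i^-).\tag{A11}$$

By Lemma A.1(iii),

$$N_{n+1}(\mathbf z_{n+1}-\mathbf z_n)=\operatorname{diag}(a_{jn})(\mathbf b_n-\mathbf y_n)+\mathbf d_n,\qquad\|\mathbf d_n\|\le\frac{\varepsilon^c}{n}\sum_k\left(1+\frac{y_{kn}}{b_{kn}}\right).\tag{A12}$$

Before $\zeta$, the conditional mean of $y_{kn}/b_{kn}$ is at most $M_k(\theta_k+Z)/\alpha_k\le e^{CL}$. Therefore

$$\mathrm E\sum_{n<\zeta}\|\mathbf d_n\|\le CL^2\varepsilon^ce^{CL}\to0.$$

By (A11), (A12) and Lemma A.2(a, b), the largest step before $\zeta$ is $O_P(1)$. Hence $\max_{n\le\zeta}\|\mathbf z_n\|=O_P(1)$.

We shall use summation by parts in the following form. If matrices $P_l$ have total variation $\mathrm{TV}$ over $n'\le l<n$, then

$$\left\|\sum_{l=n'}^{n-1}P_l(\mathbf v_{l+1}-\mathbf v_l)-P_{n'}(\mathbf v_n-\mathbf v_{n'})\right\|\le2\,\mathrm{TV}\max_{n'\le l\le n}\|\mathbf v_l\|.\tag{A13}$$

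*Step 2: coordinates whose window has begun.* Let $j\in J_i$. Row $j$ of $N_{n+1}-I$ is $\delta_{j,n+1}$ times a fixed vector. From $n_i^-$ on, its size and total variation are $O(1/L)$, by Lemma A.2(b) and monotonicity. Summing row $j$ of (A12) and using (A13) gives, uniformly for $n\ge n_i^-$,

$$z_{jn}=z_{j,n_i^-}+\sum_{l=n_i^-}^{n-1}a_{jl}(b_{jl}-y_{jl})+o_P(1).\tag{A14}$$

*Step 3: coordinates whose window has not begun.* Let $K=K_i$ with $0\le i<m$, and let $n<n_{i+1}^-$. By (A11) and Lemma A.2(a), the right-hand sides of the rows of (A12) in $K$ have absolute sum $o_P(1)$ over these runs. Solving those rows gives

$$\mathbf z_{K,n+1}-\mathbf z_{K,n}=P_n(\mathbf z_{K^c,n+1}-\mathbf z_{K^c,n})+\mathbf d_n',\qquad\sum_n\|\mathbf d_n'\|=o_P(1),\tag{A15}$$

where

$$P_n=-\{(N_{n+1})_{KK}\}^{-1}(N_{n+1})_{KK^c}=-(\Omega_{KK}+\Lambda_{K,n+1})^{-1}\Omega_{KK^c}.$$

This is a smooth function of a coordinatewise monotone sequence in $[0,1]^p$, so it is bounded and has bounded total variation. For $i\ge1$, Appendix 1 shows that $\boldsymbol\delta_n\to\boldsymbol\delta(t_i)$ uniformly on $[n_i^-,n_i^+]$. On that range $P_n$ has total variation $o(1)$, and its columns in $J_i$ converge to $\Gamma_i$.

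*Step 4: induction over the windows.* We claim that $\mathbf z_{n_i^-}=\boldsymbol\xi^{(i-1)}+o_P(1)$, and that the coordinates outside $K_{i-1}$ remain uniformly $o_P(1)$ afterwards. For $i=1$ this is (A15) with $K=K_0$, which also gives the limit on plateau 0.

Assume the claim for $i$. By (A14), Lemma A.3 applies to each $j\in J_i$ with $x=\xi_j^{(i-1)}$. It gives the stated limits for these coordinates, and shows that they are uniformly $o_P(1)$ from $n_i^+$ on. If $i<m$, then (A13) and (A15) give, uniformly on $[n_i^-,n_i^+]$,

$$\mathbf z_{K_i,n}=\boldsymbol\xi^{(i-1)}_{K_i}+\Gamma_i(\mathbf z_{J_i,n}-\boldsymbol\xi^{(i-1)}_{J_i})+o_P(1)=\boldsymbol\xi^{(i)}_{K_i}+\Gamma_i\mathbf z_{J_i,n}+o_P(1).$$

On $[n_i^+,n_{i+1}^-]$, all coordinates outside $K_i$ are uniformly $o_P(1)$. Another application of (A13) and (A15) shows that $\mathbf z_{K_i,n}$ changes by $o_P(1)$ there. This gives the limit on plateau $i$ and the claim for $i+1$.

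These estimates include the run $\zeta$ and give $\max_{n\le\zeta}\|\mathbf z_n\|_\infty\le Z-1+o_P(1)$. Hence $\mathrm P(\zeta=n^*)\to1$. Since $t^*$ is arbitrary, the theorem follows. ∎

### Appendix 3. Proof of Theorem 2.3

In dimension one, $R=O(\varepsilon^c)$ in (A7). Joseph's gain is therefore $a_n^\circ=a_n\{1+O(\delta_n)+o(1)\}$. The factor is bounded, and it tends to one when $\lambda_n\ge cL$. The terms with $\lambda_n\le L$ contribute only $o(1)$ to $G_n$. So Lemma A.2, and with it Lemma A.3, holds for $(a_n^\circ,b_n^\circ)$.

Put $\mathbf u_n=T^{-1}\mathbf z_n$. Then

$$u_{j,n+1}=u_{jn}+a^\circ_{jn}(b^\circ_{jn}-y_{jn}),\qquad u_{j1}=e_j,$$

and $z_{jn}-u_{jn}$ is a fixed linear combination of the $z_{kn}$ with $k<j$.

Suppose inductively that these earlier coordinates are bounded by a constant plus $o_P(1)$ throughout. Suppose also that they are uniformly $o_P(1)$ from $n(t)$ on, for each $t>t_{j-1}$. Until experiment $j$ first responds, and up to $n_j(0)$, Lemma A.2(a) gives $u_{jn}=e_j+o(1)$. Thus $|z_{jn}|\le Z-1+o_P(1)$ on that range, for some constant $Z>|e_j|$. As in (A11), with probability tending to one there is no positive response before $n_j(-Z-1)$.

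From that run on, $z_{jn}=u_{jn}+o_P(1)$, so (A9) holds with $x=e_j$ and $\zeta=n^*$. Lemma A.3 completes the induction. It shows that $u_{jn}$ tends to $e_j$ before window $j$, to $\psi_\tau(e_j)$ within it, and to zero afterwards. Multiplying by $T$ proves the theorem. ∎

### Appendix 4. Proof of Theorem 3.2

(i) Put $v=1/\{\Omega_{22}+\lambda_2(\kappa_1)\}$. Then $S_{22}=v$ at time $\kappa_1$, so $v\le\kappa_2/\kappa_1-1$ by (5). We show that equality holds if $\lambda_2(\kappa_1)>0$.

Suppose not, and let $t\le\kappa_1$ be the last time of equality in (5) for $j=2$. Then $\lambda_2(t)=\lambda_2(\kappa_1)$, and block inversion gives $S_{22}=v+\Omega_{12}^2v^2S_{11}$ at time $t$. Since $\Omega_{12}^2v^2\le\rho^2<1$,

$$\frac{\kappa_2}{t}=1+S_{22}<\frac{\kappa_2}{\kappa_1}(1+S_{11})\le\frac{\kappa_2}{t},$$

a contradiction. Hence $v=\min(1/\Omega_{22},\kappa_2/\kappa_1-1)$. As $1/\Omega_{22}=\sigma^2(1-\rho^2)$, we get $\Gamma_1=-\Omega_{12}v=w\rho$. The AMSE is $\operatorname{var}(\xi_2-w\rho\xi_1)$.

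(ii) Order the coordinates by their exponents. Sign changes leave $\boldsymbol\lambda$ unchanged and commute with (8). We shall use $\psi_\tau$ only through the even function $|\psi_\tau(x)|=(|x|-\tau^+)^+$. We may therefore assume that $\Omega_{jk}\le0$ for $j\ne k$. Every $\Omega_{KK}+\Lambda_K$ is then a positive definite M-matrix and has an entrywise nonnegative inverse. In particular $\Gamma_i\ge0$.

Write $\boldsymbol\xi=T\mathbf e$, where the $e_k$ are independent, and apply the linear recursion (8) to the $k$th column $\mathbf v$ of $T$. We claim that

$$\mathbf 0\le\mathbf v^{(i)}\le\mathbf v^{(i-1)}\quad\text{for all }i.$$

The matrix $\Omega T$ is upper triangular, so $(\Omega\mathbf v)_j=0$ for $j>k$. Together with $v_k=1$ and $v_j=0$ for $j<k$, this gives $\mathbf v\ge0$. For $i<k$ we have $\mathbf v^{(i)}=\mathbf v$. For $i\ge k$ and $K=K_i$, (6) and (8) give

$$\{\Omega_{KK}+\Lambda_K(t_i)\}\mathbf v^{(i)}_K=(\Omega\mathbf v^{(i-1)})_K+\Lambda_K(t_i)\mathbf v^{(i-1)}_K.$$

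The right-hand side is nonnegative for $i=k$. Whenever it is nonnegative, so is $\mathbf v^{(i)}$. The right-hand side for $i+1$ is then nonnegative too, because it is obtained from the left-hand side by deleting a row and increasing $\Lambda$. Finally $\mathbf v^{(i)}\le\mathbf v^{(i-1)}$ because $\Gamma_i\ge0$. This proves the claim.

Consequently $\operatorname{var}(\xi_j^{(i)})\le\sigma_{jj}$, and all covariances among the variables $\xi_j^{(i)}$ are nonnegative. The variance bound settles the plateaus. It also settles coordinate $i$ in window $i$, since $\mathrm E\psi_\tau(X)^2$ increases with the variance of a centred normal $X$.

For $j>i$ in window $i$, put $X=\xi_i^{(i-1)}$. Write $\xi_j^{(i)}=\gamma X+Y$, with $\gamma\ge0$ and $Y$ centred and independent of $X$. Let $\gamma'\ge0$ be the entry of $\Gamma_i$ for coordinate $j$. The AMSE is

$$\mathrm E\{\gamma X+\gamma'\psi_\tau(X)\}^2+\mathrm EY^2\le(\gamma+\gamma')^2\mathrm EX^2+\mathrm EY^2=\operatorname{var}(\xi_j^{(i-1)})\le\sigma_{jj}.$$

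(iii) Take $\kappa_j=1$ and choose the other exponents to be distinct points of $(1,1+\eta)$. For $l\ne j$, (5) and (A1) give $1/\eta-\Omega_{ll}\le\lambda_l(1)<\infty$. So $\Gamma_1\to0$ as $\eta\to0$.

Let $\gamma$ be the entry of $\Gamma_1$ for coordinate $k$. The corresponding row of the linear system (6) gives $\lambda_k(1)\gamma=-\Omega_{jk}+o(1)$. The AMSE of eMRM therefore exceeds that of eRM by

$$\operatorname{var}(\xi_k-\gamma\xi_j)-\sigma_{kk}=\frac{2\sigma_{jk}\Omega_{jk}+o(1)}{\lambda_k(1)},$$

which is positive for small $\eta$.

(iv) Fix $\rho\in(0,1)$ and $0<\upsilon<\kappa_3/\kappa_1-1$. Let $\xi_1,\xi_2$ have correlation $\rho$ and common variance $\sigma^2=2(\kappa_2/\kappa_1-1)/(1-\rho^2)$. Put

$$\xi_3=\gamma(\xi_2-\xi_1)+\xi_0,\qquad\gamma^2=\frac{\upsilon}{4\sigma^2(1-\rho)},$$

where $\xi_0\sim N(0,\upsilon/2)$ is independent of $(\xi_1,\xi_2)$. Then $\sigma_{33}=\upsilon$.

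On $(0,\kappa_1]$ the third constraint in (5) is strict, so $\lambda_3=0$. The leading $2\times2$ block of $S$ is then that of the bivariate problem for $(\xi_1,\xi_2)$. The proof of (i) applies, with $w=1/2$.

Write $\Gamma_1=(\gamma_2,\gamma_3)^\top$. The equation in (6) for coordinate 3 reads $\gamma_3=\gamma(\gamma_2-1)$. After this substitution, the equation for coordinate 2 is the bivariate one, so $\gamma_2=\rho/2$. Hence

$$\xi_2^{(1)}=\xi_2-\tfrac12\rho\xi_1,\qquad\xi_3^{(1)}=\xi_0+\gamma\xi_2^{(1)},$$

and

$$\frac{\operatorname{var}(\xi_3^{(1)})}{\sigma_{33}}=\frac12+\frac{4-3\rho^2}{16(1-\rho)}\longrightarrow\infty\qquad(\rho\to1).$$

For the second assertion, take the exponents $1$, $(3-\rho^2)/2$ and $3$, with $\upsilon=1$. All prior variances then equal one, and the summed AMSE of eRM on plateau 1 is 2.

(v) Order the coordinates by their exponents. On plateau $i$, the limit of coordinate $j>i$ under tMRM is $\xi_j-\mathrm E(\xi_j\mid\xi_1,\ldots,\xi_i)$. Under eMRM or eRM it is $\xi_j$ minus some function of $\xi_1,\ldots,\xi_i$, so its second moment is no smaller.

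In window $i$, the AMSE of coordinate $i$ under tMRM is $\mathrm E\psi_\tau(e_i)^2$. This is at most $\mathrm E\psi_\tau(\xi_i)^2$, because $\upsilon_i\le\sigma_{ii}$. For $j>i$ the AMSE is

$$T_{ji}^2\,\mathrm E\psi_\tau(e_i)^2+\sum_{k>i}T_{jk}^2\upsilon_k\le\sigma_{jj},$$

and $\sigma_{jj}$ is the AMSE of eRM. ∎
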